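# Invariant Subspaces of the Barrier Hessian by an Elementary Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a solution with linearly independent active constraint gradients, M. H. Wright showed that the Hessian of the logarithmic barrier function has invariant subspaces within $O(\mu)$ of the null space of the active Jacobian and its orthogonal complement. Her proof rests on a general perturbation theorem for invariant subspaces. We give a short proof that uses only the spectral theorem, the triangle inequality and a dimension count. The companion results on the condition number and the small eigenvalues follow in a few lines each.

The $O(\mu)$ estimates require all active constraint values to be of the same order as the barrier parameter $\mu$. Wright's report assumes the lower bound on these values and deduces the upper bound. We show by example that this deduction fails, and that the theorems are false if the bound is simply omitted. Our estimates display the dependence on the constraint values, and reduce to hers when the bound holds.

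## 1. Introduction

### 1.1. Background

Lootsma [Loot69] and Murray [Mur71] found that the condition number of the barrier Hessian grows without bound along the barrier trajectory, provided that the number of active constraints is positive and less than the number of variables. Wright, in the report [Wr92] and the article [Wr94], extended the analysis to points off the trajectory. Her central result, Theorem 3.2 of [Wr92], locates the invariant subspaces of the Hessian. It is accompanied by theorems on the condition number (Theorem 3.1) and on the small eigenvalues (Theorem 3.3). The same structure appears in the condensed matrices of primal-dual methods [Wr98], [PSM24]; see [FGW02] for a survey.

The proof in [Wr92] invokes a theorem of Stewart ([Ste73]; [SS90], Theorem V.2.7), which constructs an invariant subspace by solving a quadratic matrix equation iteratively. A further perturbation theorem is invoked for the eigenvalues.

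The shortest alternative we know in the literature has three stages. Weyl's inequality separates the eigenvalues into two groups. The $\sin\Theta$ theorem of Davis and Kahan [DK70], which is an estimate for a Sylvester equation, bounds the angles between the subspaces. A singular value decomposition then aligns their bases. Concise treatments are given in [YWS15] and [CCFM21].

Our proof of the subspace theorem needs no matrix equation, no preliminary separation of eigenvalues and no principal angles. The dominant part of the Hessian is positive semidefinite, and the eigenvalue of interest is zero. We therefore collect the eigenvectors whose eigenvalues lie below a threshold. They span a simple invariant subspace by definition, and the triangle inequality shows that this subspace is close to the null space.

Several ingredients are classical. Applying the unperturbed matrix to perturbed eigenvectors is the residual idea of [DK70], and is also the first step in [YWS15]. The dimension count is of Courant–Fischer type, and the normalization (2.3) is Stewart's. We claim a simpler proof, not a sharper perturbation bound: the $\sin\Theta$ theorem gives a constant that is better by about a factor of two.

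### 1.2. Notation and assumptions

The problem is
$$
\min_{x\in\mathcal R^n} f(x)\quad\text{subject to}\quad c_j(x)\ge 0,\quad j=1,\dots,m, \tag{1.1}
$$
where $f$ and the $c_j$ have locally Lipschitz second derivatives. We write $g$ and $H$ for the gradient and Hessian of $f$, and $a_j$ and $H_j$ for those of $c_j$. The barrier function is $f-\mu\sum_j\ln c_j$, and $H_B$ is its Hessian. All norms are two-norms.

Fix a local solution $x^*$, and let $\mathcal A$ index the $\hat m$ constraints that vanish there. The matrix $\hat A(x)$ has rows $a_j(x)^T$, $j\in\mathcal A$. Our standing assumption is:

(i) $\hat A(x^*)$ has full row rank, and $0<\hat m<n$.

(If $\hat m=0$ or $\hat m=n$, the two subspaces are $\{0\}$ and $\mathcal R^n$, and the subspace theorem is trivial.) We put $r=n-\hat m$. Throughout, $(Z\ \ Y)$ is an orthogonal matrix in which $Z$ spans the null space of $\hat A(x)$, and $(Z^*\ \ Y^*)$ is such a matrix at $x^*$. An invariant subspace of a symmetric matrix is *simple* if it shares no eigenvalue with its orthogonal complement.

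Only our statement about the barrier trajectory needs the remaining optimality conditions of [Wr92]:

(ii) $g(x^*)=\sum_j\lambda_j^*a_j(x^*)$, with $\lambda_j^*>0$ for $j\in\mathcal A$ and $\lambda_j^*=0$ otherwise;

(iii) $Z^{*T}W^*Z^*$ is positive definite, where $W^*=H(x^*)-\sum_j\lambda_j^*H_j(x^*)$.

For that statement we use the following standard fact [FM68]. Under (i)–(iii), for all small $\mu>0$ the barrier function has a local minimizer $x_\mu$ with
$$
\|x_\mu-x^*\|=O(\mu). \tag{1.2}
$$

At a strictly feasible point $x$, define
$$
d_j=\frac{\mu}{c_j(x)},\qquad d_{\max}=\max_{j\in\mathcal A}d_j,\qquad d_{\min}=\min_{j\in\mathcal A}d_j .
$$
The constants in $O$, $\Omega$ and $\Theta$ never depend on $x$, $\mu$ or $\delta$.

The theorems of [Wr92] concern points with
$$
c(x)>0,\qquad \|x-x^*\|\le\delta,\qquad \mu=O(\delta), \tag{1.3}
$$
for small $\delta$. Theorems 3.2 and 3.3 there also assume $d_{\max}=\Theta(1)$. All three proofs use
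$$
d_{\min}=\Omega(1), \tag{1.4}
$$
which is deduced from (1.3) in Lemma 3.1 of [Wr92]. However, (1.3) yields only $d_{\min}=\Omega(\mu/\delta)$. This gives (1.4) when $\delta=O(\mu)$, the reverse of the relation assumed.

Section 3.3 shows that each of the three theorems fails if (1.4) is simply omitted, so no proof of the literal statements is possible. We prove bounds that do not assume (1.4), and recover all of Wright's conclusions when it holds. These comments, and all theorem numbers, refer to the report [Wr92] and not to the journal version.

### 1.3. Outline of the paper

Section 2 contains the matrix argument. Section 3 applies it to the barrier Hessian, with Theorems 3.1–3.3 numbered as in [Wr92], and ends with an example concerning (1.4).

## 2. Perturbation of a Semidefinite Matrix

The following lemma is the whole of the subspace argument. In this section, $(Z\ \ Y)$ is any $n\times n$ orthogonal matrix in which $Z$ has $r$ columns.

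**Lemma 2.1.** *Let $G$ be symmetric positive semidefinite, with null space spanned by $Z$ and nonzero eigenvalues at least $\gamma$. Let $M=G+E$, where $E$ is symmetric and $\|E\|\le\epsilon<\gamma/2$. Let $\mathcal U$ be the span of the eigenvectors of $M$ with eigenvalues at most $\epsilon$. Then $\mathcal U$ and $\mathcal U^\perp$ are simple invariant subspaces of $M$, $\dim\mathcal U=r$, and they have orthonormal bases $\tilde Z$ and $\tilde Y$ with*
$$
\|Z-\tilde Z\|\le\beta,\qquad \|Y-\tilde Y\|\le\beta,\qquad\text{where}\quad \beta=\frac{2\epsilon}{\gamma-2\epsilon}.
$$

**Proof.** The two subspaces are invariant and simple by construction. Since $G$ is positive semidefinite, no eigenvalue of $M$ is below $-\epsilon$. Hence $\|Mv\|\le\epsilon\|v\|$ for $v\in\mathcal U$, and for such $v$,
$$
\gamma\|Y^Tv\|\le\|Gv\|\le\|Mv\|+\|Ev\|\le2\epsilon\|v\|\le 2\epsilon\big(\|Y^Tv\|+\|Z^Tv\|\big). \tag{2.1}
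$$
Rearranging gives
$$
\|Y^Tv\|\le\beta\|Z^Tv\|,\qquad v\in\mathcal U. \tag{2.2}
$$

In particular, $Z^T$ is one-to-one on $\mathcal U$. It also maps $\mathcal U$ onto $\mathcal R^r$. Otherwise some $w\ne0$ would be orthogonal to $Z^T\mathcal U$, and $z=Zw$ would lie in $\mathcal U^\perp$. This would give $\epsilon\|z\|^2<z^TMz=z^TEz\le\epsilon\|z\|^2$, which is impossible.

Thus $\dim\mathcal U=r$, and on $\mathcal U$ the vector $Y^Tv$ is a linear function $XZ^Tv$ of $Z^Tv$, with $\|X\|\le\beta$ by (2.2). The columns of $Z+YX$ span $\mathcal U$. Those of $Y-ZX^T$ are orthogonal to them and span $\mathcal U^\perp$. Normalizing, we obtain orthonormal bases
$$
\tilde Z=(Z+YX)(I+X^TX)^{-1/2},\qquad \tilde Y=(Y-ZX^T)(I+XX^T)^{-1/2}. \tag{2.3}
$$
Finally, $(Z-\tilde Z)^T(Z-\tilde Z)=2I-2(I+X^TX)^{-1/2}$. This has norm at most $\|X\|^2$, because $0\le 2-2(1+t)^{-1/2}\le t$ for $t\ge0$. The same calculation applies to $Y-\tilde Y$. $\square$

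The gap in the spectrum is a consequence of the lemma. Replacing $\epsilon$ by any number in $[\epsilon,\gamma/2)$ leaves $\dim\mathcal U=r$, so the remaining $n-r$ eigenvalues are at least $\gamma/2$.

To compare eigenvalues we use Weyl's inequality. For symmetric $r\times r$ matrices $P$ and $Q$, with eigenvalues $\omega_k(\cdot)$ in decreasing order,
$$
|\omega_k(P)-\omega_k(Q)|\le\|P-Q\|. \tag{2.4}
$$
Its proof is brief. The span of the first $k$ eigenvectors of $P$ and the span of the last $r-k+1$ eigenvectors of $Q$ share a unit vector $v$. Thus $\omega_k(P)-\omega_k(Q)\le v^T(P-Q)v\le\|P-Q\|$, and $P$ and $Q$ can be interchanged.

**Corollary 2.1.** *Under the assumptions of Lemma 2.1, the $r$ smallest eigenvalues of $M$, taken in order, differ from those of $Z^TEZ$ by at most $2\epsilon\beta$.*

**Proof.** They are the eigenvalues of $\tilde Z^TM\tilde Z$, and $Z^TEZ=Z^TMZ$. We have
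$$
\tilde Z^TM\tilde Z-Z^TMZ=(\tilde Z-Z)^T(M\tilde Z)+(MZ)^T(\tilde Z-Z).
$$
Both $M\tilde Z$ and $MZ=EZ$ have norm at most $\epsilon$. Now apply (2.4). $\square$

## 3. Structure of the Barrier Hessian

By (i) and continuity, there is a closed ball $\mathcal N$ about $x^*$ on which the inactive constraints are bounded away from zero and the smallest singular value of $\hat A$ is at least a constant $\alpha>0$. We take $\mathcal N$ small enough that $\|\hat A(x)^T\hat A(x)-\hat A(x^*)^T\hat A(x^*)\|\le\alpha^2/4$ on it. From now on, $x\in\mathcal N$ is strictly feasible and $0<\mu\le1$.

Differentiation gives $H_B=G+E$, where
$$
G=\frac1\mu\sum_{j\in\mathcal A}d_j^2a_ja_j^T,\qquad E=V+\mu\sum_{j\notin\mathcal A}\frac{a_ja_j^T}{c_j^2},\qquad V=H-\sum_{j=1}^m d_jH_j .
$$
For inactive $j$ we have $d_j=O(\mu)$. Hence $\|E-V\|=O(\mu)$, and there is a constant $\kappa>0$ such that
$$
\|E\|\le\epsilon,\qquad\text{where}\quad\epsilon=\kappa(1+d_{\max}). \tag{3.1}
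$$
The matrix $G$ is positive semidefinite, and $GZ=0$. For $y$ in the range of $Y$, we have $y^TGy\ge d_{\min}^2\|\hat Ay\|^2/\mu\ge\alpha^2d_{\min}^2\|y\|^2/\mu$. So $Z$ spans the null space of $G$, and the nonzero eigenvalues of $G$ are at least
$$
\gamma=\alpha^2d_{\min}^2/\mu. \tag{3.2}
$$

### 3.1. The condition number

We regard a singular matrix as having infinite condition number.

**Theorem 3.1.** *Assume (i). For strictly feasible $x\in\mathcal N$ and $0<\mu\le1$,*
$$
\operatorname{cond}(H_B)\ge\frac{\alpha^2}{2\kappa}\,\frac{d_{\max}^2}{\mu(1+d_{\max})}.
$$
*In particular, $\operatorname{cond}(H_B)=d_{\max}\,\Omega(1/\mu)$ if $d_{\max}=\Omega(1)$, and hence if (1.4) holds.*

**Proof.** We may assume that $H_B$ is nonsingular. Since $H_BZ=EZ$, its smallest singular value is at most $\epsilon$, so that $\|H_B\|\le\epsilon\operatorname{cond}(H_B)$. Each active gradient has norm at least $\alpha$. Keeping only the term of $G$ with $d_j=d_{\max}$, we obtain
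$$
\alpha^2d_{\max}^2/\mu\le\|G\|\le\|H_B\|+\epsilon\le2\epsilon\operatorname{cond}(H_B).\qquad\square
$$

### 3.2. Invariant subspaces and small eigenvalues

The relevant small quantity is
$$
\rho=\frac{\mu(1+d_{\max})}{d_{\min}^2},\qquad\text{so that}\qquad \frac\epsilon\gamma=\frac{\kappa}{\alpha^2}\,\rho .
$$
Put $\rho_0=\alpha^2/(4\kappa)$. If $d_{\max}=O(1)$ and (1.4) holds, then $\rho=O(\mu)$, and so $\rho\le\rho_0$ for all small $\mu$.

Bases at $x$ and $x^*$ can be compared only if they are chosen compatibly. We call them *matched* if $\|Z-Z^*\|$ and $\|Y-Y^*\|$ are $O(\|x-x^*\|)$. In [Wr92] this is arranged by choosing $Z(x)$ smoothly. Here it follows from Lemma 2.1.

**Lemma 3.1.** *Assume (i), and let $x\in\mathcal N$. Either of $(Z\ \ Y)$ and $(Z^*\ \ Y^*)$ may be prescribed, and the other chosen to match it.*

**Proof.** Given $(Z^*\ \ Y^*)$, apply Lemma 2.1 with $G=\hat A(x^*)^T\hat A(x^*)$, $M=\hat A(x)^T\hat A(x)$, $\gamma=\alpha^2$ and $\epsilon=\|M-G\|\le\gamma/4$. Then $\beta=O(\|x-x^*\|)$. The $r$-dimensional space $\mathcal U$ contains the null space of $\hat A(x)$, and therefore equals it. If $(Z\ \ Y)$ is given, interchange $x$ and $x^*$. $\square$

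We come to the main theorem.

**Theorem 3.2.** *(Invariant subspaces.) Assume (i). Let $x\in\mathcal N$ be strictly feasible, $0<\mu\le1$ and $\rho\le\rho_0$. For every choice of $(Z\ \ Y)$, there are orthonormal bases $\tilde Z$ and $\tilde Y$ of simple invariant subspaces of $H_B$, belonging to its $r$ smallest and $\hat m$ largest eigenvalues, such that*
$$
\|Z-\tilde Z\|=O(\rho),\qquad\|Y-\tilde Y\|=O(\rho). \tag{3.3}
$$
*In particular, suppose that (1.3) and (1.4) hold, $d_{\max}=O(1)$, and $\delta$ is sufficiently small. Then, with matched bases in (3.4b),*
$$
\|Z-\tilde Z\|=O(\mu),\qquad\|Y-\tilde Y\|=O(\mu), \tag{3.4a}
$$
$$
\|Z^*-\tilde Z\|=O(\delta),\qquad\|Y^*-\tilde Y\|=O(\delta). \tag{3.4b}
$$

**Proof.** Apply Lemma 2.1 to $H_B=G+E$, using (3.1) and (3.2). The condition $\rho\le\rho_0$ says that $\gamma\ge4\epsilon$. Hence $\beta\le4\epsilon/\gamma=O(\rho)$, which is (3.3). Under the further assumptions, $\rho=O(\mu)$ and $\mu=O(\delta)$. This gives (3.4a), and the triangle inequality gives (3.4b). $\square$

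Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $H_B$. Let $\nu_1\ge\dots\ge\nu_r$ be those of $Z^TVZ$, and $\nu_1^*\ge\dots\ge\nu_r^*$ those of $Z^{*T}W^*Z^*$. None of these depends on the choice of bases.

**Theorem 3.3.** *(Small eigenvalues.) Assume (i). Let $x\in\mathcal N$ be strictly feasible, $0<\mu\le1$ and $\rho\le\rho_0$. Then*
$$
|\xi_{\hat m+k}-\nu_k|=O\big((1+d_{\max})\rho\big),\qquad k=1,\dots,r. \tag{3.5}
$$
*This bound is $O(\mu)$ if $d_{\max}=O(1)$ and (1.4) holds. Under (i)–(iii), at $x=x_\mu$ for all sufficiently small $\mu$,*
$$
|\xi_{\hat m+k}-\nu_k^*|=O(\mu),\qquad k=1,\dots,r. \tag{3.6}
$$

**Proof.** By Corollary 2.1 and (2.4), the left side of (3.5) is at most $2\epsilon\beta+\|E-V\|$. The first term is $O((1+d_{\max})\rho)$. The second is $O(\mu)$, and $\mu\le(1+d_{\max})\rho$ because $d_{\min}\le d_{\max}$. This proves (3.5).

At $x_\mu$ the barrier gradient vanishes, so that $g=\sum_jd_ja_j$. Therefore
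$$
\sum_{j\in\mathcal A}(d_j-\lambda_j^*)a_j=\Big(g-\sum_{j\in\mathcal A}\lambda_j^*a_j\Big)-\sum_{j\notin\mathcal A}d_ja_j=O(\mu),
$$
by (1.2) and the fact that the term in parentheses vanishes at $x^*$. The singular values of $\hat A$ are at least $\alpha$, so $d_j=\lambda_j^*+O(\mu)$ for active $j$. The same holds for inactive $j$, where $\lambda_j^*=0$.

By (ii), $d_{\min}$ and $d_{\max}$ are then $\Theta(1)$, so that (3.5) applies with the bound $O(\mu)$. Moreover, $V=W^*+O(\mu)$. With matched bases, $Z^TVZ=Z^{*T}W^*Z^*+O(\mu)$, and (2.4) gives (3.6). $\square$

### 3.3. An example

The following problem shows that (1.4) cannot simply be omitted:
$$
\text{minimize}\quad x_1+x_2+x_2x_3+x_3^2\qquad\text{subject to}\quad x_1\ge0,\ \ x_2\ge0 .
$$
Assumptions (i)–(iii) hold at $x^*=0$, with $\lambda^*=(1,1)^T$. At every strictly feasible point we may take $Z=(0,0,1)^T$, and
$$
Z^TVZ=2,\qquad H_B=\begin{pmatrix}\mu/x_1^2&0&0\\0&\mu/x_2^2&1\\0&1&2\end{pmatrix}.
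$$

Let $\mu=2t^2$ and $\delta=2t$, with $t\to0^+$. Both of the following points satisfy (1.3). Both are also farther from $x^*$ than $x_\mu$ is, as [Wr92] requires.

- At $x=(t,t,0)^T$, the eigenvalues of $H_B$ are $3$, $2$ and $1$. The condition number is $3$, although $d_{\max}/\mu=1/t\to\infty$. Thus (1.3) alone does not imply $\operatorname{cond}(H_B)=d_{\max}\,\Omega(1/\mu)$.

- At $x=(\mu,t,0)^T$, we have $d_{\max}=1$. The eigenvalues are $1/\mu$, $3$ and $1$, with eigenvectors $(1,0,0)^T$, $(0,1,1)^T$ and $(0,1,-1)^T$. Every eigenvector makes an angle of at least $45^\circ$ with $Z$, and every eigenvalue differs from $Z^TVZ$ by at least $1$. Thus (1.3) and $d_{\max}=\Theta(1)$ imply neither (3.4) nor an $O(\mu)$ bound in (3.5).

The same problem shows that the order $\rho$ is attained. Take $x=(\mu,s,0)^T$ with $s\ge\mu$ and $\eta=\mu/s^2$ large. Then $d_{\max}=1$ and $\rho=2\mu/d_{\min}^2=2/\eta$. The smallest eigenvalue $\xi_3$ lies in $(1,2)$, satisfies $(\eta-\xi_3)(2-\xi_3)=1$, and has eigenvector $(0,\xi_3-2,1)^T$. Hence $2-\xi_3=\Theta(\rho)$, and the errors in both (3.3) and (3.5) are $\Theta(\rho)$. Along these points, the errors are $O(\mu)$ if and only if (1.4) holds.
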